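# An Accelerated Sequential Convex Semidefinite Programming Algorithm with a Mesh-Independent Rate for Multiple-Load Free Material Optimization

Claude

*Autonomous unpublished manuscript*

**Keywords.** structural optimization, material optimization, sequential convex programming, acceleration, iteration complexity

**AMS subject classifications.** 74P05, 90C22, 90C25, 90C60

## Abstract

An accelerated variant of the sequential convex semidefinite programming method of Stingl, Kočvara and Leugering is presented. It minimizes the maximum of $K$ functions, each a compliance plus a smooth convex function, over a compact convex set of positive semidefinite block matrices containing a known positive definite point. The method converges globally, with error $O(\log^2k/k^2)$ after $k$ convex subproblems. No constraint qualification and no bound on the multipliers are assumed. For discretized free material optimization, the bound on the relative error depends only on $k$, $K$, the order of the material matrices and the volume fraction. It is independent of the mesh and of the lower stiffness bound, which may be zero. On abstract compliance problems, the exponent $2$ is optimal among deterministic methods that access the structure only through stress computations.

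## 1 Introduction

Free material optimization (FMO) asks for the stiffest structure that can be built from a given amount of resources when the elasticity tensor may be chosen freely at every point [3]. After discretization there is one matrix variable for each of $m$ finite elements, and every evaluation of the objective requires a stiffness factorization. It is therefore important to know how many iterations are needed, and whether this number grows under mesh refinement.

Stingl, Kočvara and Leugering [16] carried the separable approximations of CONLIN [7] and of the method of moving asymptotes [18] over to matrix variables. Their main result (Theorem 4.4 in the preprint version) treats a convex maximum of smooth functions on a compact convex set. If this set has interior points and the multiplier estimates remain bounded, every accumulation point of the iterates is optimal. An extension to nonconvex problems followed in [17]. The theorem of [16] gives no rate, and its application to FMO requires a positive lower bound $\underline\rho$ on the material.

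Several quantitative results are known for other methods. We write $\delta$ for the accuracy.

- The standard interior point bound for semidefinite formulations such as that of [3] is logarithmic in $1/\delta$, but grows like $\sqrt m$.
- Kočvara, Nesterov and Xia [11] solve the minimum-cost FMO problem in $O(\delta^{-2})$ factorization-free steps. Their constants involve the mesh and $1/\underline\rho$.
- Nesterov's method for max-type functions [13, Section 2.3] needs $O(\sqrt{LD^2/\delta})$ steps, where $L$ is a Lipschitz constant of the gradients and $D$ is the radius of the feasible set. In FMO, $L\to\infty$ as $\underline\rho\to0$. The accelerated method for compliance minimization in [14] is shown to converge to a stationary point.
- For $\ell_1$-regression, which corresponds to one load and scalar variables without upper bounds, Ene and Vladu [6] need $\tilde O(m^{1/3}\delta^{-2/3}+\delta^{-2})$ weighted linear solves.
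- For related problems without Lipschitz gradients, multiplicative methods need $\tilde O(1/\delta)$ steps [5, 20]. Smoothness relative to the entropy does not by itself permit acceleration [1].

We modify the method of [16] so that it reaches relative accuracy $\delta$ in FMO within

$$
\tilde O\Big(d\sqrt{K/(\varphi\delta)}+K\Big)
$$

iterations. Here $d$ is the order of the material matrices, $K$ is the number of loads, $\varphi$ is the volume fraction, and the hidden logarithms involve only $d$, $\varphi$ and $\delta$. An iteration consists of one stiffness factorization and one convex subproblem. The objective of the subproblem is a maximum of functions that are block-separable apart from one scalar variable. The bound holds for every mesh and every $\underline\rho\ge0$. To our knowledge it is the first accelerated bound for FMO that is uniform in both.

The general result, Theorem 4.3, also covers the generic problem of [16], provided that each function under the maximum is convex; in [16] only the maximum has to be convex. Interior points and bounded multipliers are not needed. For purely smooth objectives our rate is no better than Nesterov's. The gain is that compliance terms, which may be infinite on part of the feasible set, contribute no Lipschitz constant.

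Several ingredients are borrowed. Upper bounds by equilibrated stresses are classical [2], conservative approximations are due to Svanberg [19], and alternating minimization was combined with momentum for smooth problems in [8]. We adapt the damping of momentum from [4], the telescoping of log-determinants from [9], and the use of a bias to create a negative regret term from [21]. The new device is a fictitious stiffness, proportional to the growth of a log-determinant in each element. It pays for the change of metric in the momentum step, for all loads at once and without any pointwise bound on the strains.

Section 2 states the problem. Section 3 constructs the approximations, and Section 4 contains the algorithm and its convergence theorem. A lower bound is proved in Section 5, and Section 6 lists open questions.

We write $\mathbb S=\mathbb S^{d_1}\times\dots\times\mathbb S^{d_m}$ for a product of spaces of symmetric matrices and put $d=\max_i d_i$. Strains and stresses belong to $\mathcal H=\mathbb R^{d_1\times n_g}\times\dots\times\mathbb R^{d_m\times n_g}$. Both spaces carry the trace inner product. Products, inverses and the order $\preceq$ are understood blockwise, and $\|e\|_Y^2:=\langle e,Ye\rangle$ for $Y\succeq0$. For $M\succ0$ we use two elementary facts:

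$$
\|\sigma\|_{M^{-1}}^2=\max_{e\in\mathcal H}\{2\langle e,\sigma\rangle-\|e\|_M^2\},\tag{1}
$$

$$
0\preceq Y\preceq\kappa M\quad\Longrightarrow\quad YM^{-1}Y\preceq\kappa Y.\tag{2}
$$

The second holds because $M^{-1/2}YM^{-1/2}$ and $Y^{1/2}M^{-1}Y^{1/2}$ have the same eigenvalues [10].

## 2 Free material optimization

We use the discrete model of [16]. The admissible materials form the set

$$
\mathcal F_{\rm FMO}=\Big\{E\in(\mathbb S^d)^m:\ E_i\succeq\underline\rho I,\ \ \operatorname{Tr}E_i\le\bar\rho,\ \ \sum_{i=1}^m\operatorname{Tr}E_i\le V\Big\},
$$

which we assume to be nonempty. Here $\underline\rho\ge0$ and $\bar\rho,V>0$. The *volume fraction* is $\varphi:=\min\{1,V/(m\bar\rho)\}$.

For a displacement vector $u$, let the columns of $(Bu)_i$ be the weighted strains at the $n_g$ Gauss points of element $i$. Then $B^\top EB$ is the stiffness matrix. More generally, let $B_\ell$ be any linear map from a Euclidean space to $\mathcal H$, and let $b_\ell$ be a load vector for which the set of equilibrated stresses

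$$
\Sigma_\ell:=\{\sigma\in\mathcal H:\ B_\ell^\top\sigma=b_\ell\}
$$

is nonempty. The associated *compliance* is

$$
c_\ell(Y):=\sup_u\{2b_\ell^\top u-\|B_\ell u\|_Y^2\}\in[0,\infty],\qquad Y\succeq0.
$$

The *worst-case multiple-load FMO problem* is to minimize $\max_{\ell\le K}c_\ell$ over $\mathcal F_{\rm FMO}$, with $B_\ell=B$. A weighted sum $\sum_\ell\omega_\ell c_\ell$ with $\omega_\ell\ge0$ is again a compliance: stack the loads $\sqrt{\omega_\ell}\,b_\ell$ and place the strains side by side. The *weighted multiple-load FMO problem* therefore corresponds to $K=1$.

**Lemma 2.1.**

a) *$c_\ell$ is convex, lower semicontinuous and nonincreasing with respect to $\preceq$. Moreover, $c_\ell(tY)=c_\ell(Y)/t$ for $t>0$.*

b) *For $S\succ0$ and $p\in\mathcal H$,*

$$
\pi_\ell(S,p):=\operatorname*{argmin}_{\sigma\in\Sigma_\ell}\|\sigma-p\|^2_{S^{-1}}=p+SB_\ell u,\quad\text{where }B_\ell^\top SB_\ell u=b_\ell-B_\ell^\top p.
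$$

*In addition, $c_\ell(S)=\min_{\sigma\in\Sigma_\ell}\|\sigma\|^2_{S^{-1}}$.*

c) *If $Y\succeq0$ and $c_\ell(Y)<\infty$, there is $e\in\mathcal H$ with $Ye\in\Sigma_\ell$ and $c_\ell(Y)=\|e\|_Y^2$.*

*Proof.* Part a) follows from the definition. A concave quadratic function that is bounded above has a maximizer $u$, and $e=B_\ell u$ satisfies c). The linear system in b) is solvable because $B_\ell^\top SB_\ell$ and $B_\ell^\top$ have the same range, and it is the optimality condition for the projection. Finally, $b_\ell^\top u=\langle B_\ell u,\sigma\rangle$ for $\sigma\in\Sigma_\ell$. Hence (1) gives $c_\ell(S)\le\|\sigma\|^2_{S^{-1}}$, with equality for the stress from c). $\square$

Thus $\pi_\ell(S,p)$ is the stress in the structure $S$ under the load $b_\ell$ and the prestress $p$.

We study the generic problem

$$
\min_{Y\in\mathcal F}f(Y),\qquad f(Y):=\max_{1\le\ell\le K}\{c_\ell(Y)+r_\ell(Y)\},\tag{$\mathcal P$}
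$$

under the following assumptions.

**(A1)** $\mathcal F\subset\mathbb S$ is compact and convex. A point $Y^0\in\mathcal F$ with $Y^0\succ0$ and a number $\chi\ge1$ are given such that $0\preceq Y\preceq\chi Y^0$ for all $Y\in\mathcal F$.

**(A2)** $\mathcal F$ lies in the closed ball $\mathcal B$ with center $Y^0$ and radius $D$. Each $r_\ell$ is nonnegative on $\mathcal F$. On the concentric ball of radius $3D$, it is convex and has an $L$-Lipschitz gradient, where $L>0$.

Nonnegativity can always be arranged by adding a common constant. If all $r_\ell$ vanish, every term involving $r_\ell$, $L$ or the variable $P$ below is omitted, and the estimates hold with $L=0$.

**Remark 2.2.** For FMO, (A1) holds with $Y_i^0=(\varphi\bar\rho/d)I$ and $\chi=d/\varphi$. The generic problem of [16] with convex $C^2$ pieces is the case $c_\ell=0$. After translating all blocks by a large multiple of the identity, (A1) then holds with $\chi=2$ and any feasible $Y^0$.

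Since $f$ is lower semicontinuous and $f(Y^0)<\infty$, problem $(\mathcal P)$ has a solution $Y^*$ with finite value $f^*$. By Lemma 2.1 c) we may fix $e_\ell^*$ such that

$$
\sigma_\ell^*:=Y^*e_\ell^*\in\Sigma_\ell,\qquad\|e_\ell^*\|_{Y^*}^2=c_\ell(Y^*)\le f^*.\tag{3}
$$

## 3 An extrapolated block-separable approximation scheme

The method maintains a design $X$, a weight $A$, and a working stiffness $S/A$ that is dominated by $X$. It also stores momentum variables, $p_\ell$ for the compliances and $P$ for the smooth terms.

**Definition 3.1.** A tuple $(A,S,X,p_1,\dots,p_K,P)$ with $A>0$, $X\in\mathcal F$, $p_\ell\in\mathcal H$ and $P\in\mathcal B$ is an *admissible state* if

$$
2\chi Y^0\preceq S\preceq AX.
$$

Its *value* is $\Phi:=\max_\ell\{c_\ell(S/A)+r_\ell(X)\}$.

By monotonicity of the compliances, $\Phi\ge f(X)\ge f^*$. For the rest of this section we fix an admissible state and a step $0<a\le A/2$. We put $A^+=A+a$ and $\theta=a/A^+\le1/3$.

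**Definition 3.2.** Let $X(Z):=(1-\theta)X+\theta Z$ and, for $Z\in\mathcal F$,

$$
T(Z)_i:=S_i+aZ_i+2\chi\,\ln\!\Big(\frac{\det(S_i+aZ_i)}{\det S_i}\Big)\,Y_i^0.\tag{4}
$$

Put $\sigma_\ell^0=\pi_\ell(S,0)$ and $\sigma_\ell^1=\pi_\ell(S,\theta p_\ell)$. With $W^0=X$ and $W^1=X(P)$, put

$$
C_\ell^k=W^k-\frac1L\nabla r_\ell(W^k),\qquad v_\ell^k=r_\ell(W^k)-\frac1{2L}\|\nabla r_\ell(W^k)\|^2\qquad(k=0,1).
$$

For $s\in[0,1]$ define $\sigma_\ell^s$, $C_\ell^s$ and $v_\ell^s$ by affine interpolation. The *extrapolated hyperbolic approximation* of $c_\ell+r_\ell$ is

$$
h_\ell(Z,s):=A^+\|\sigma_\ell^s\|^2_{T(Z)^{-1}}+v_\ell^s+\frac L2\|X(Z)-C_\ell^s\|^2.\tag{5}
$$

The last term in (4) is the fictitious stiffness. If it is dropped, and if $S=AX$ and $s=0$, the first term of (5) becomes $\|\sigma_\ell^0\|^2_{X(Z)^{-1}}$. This is the approximation of $c_\ell$ at $X$ used in [16], with zero lower asymptote and $\tau=0$.

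**Theorem 3.3.** *For every $\ell$:*

a) *$h_\ell$ is smooth and convex on $\mathcal F\times[0,1]$. For fixed $s$ it is separable in $Z_1,\dots,Z_m$.*

b) *$c_\ell(T(Z)/A^+)+r_\ell(X(Z))\le h_\ell(Z,s)$ on $\mathcal F\times[0,1]$.*

c) *$h_\ell(X,0)\le\Phi$.*

*Proof.* We suppress the index $\ell$.

a) Since $\ln\det$ is concave, $Z\mapsto\|e\|_{T(Z)}^2$ is concave for every $e$. By (1), the first term of (5) is therefore a maximum of convex functions. The remaining assertions can be read off from (5).

b) We have $\sigma^s\in\Sigma$, so Lemma 2.1 gives $c(T(Z)/A^+)\le A^+\|\sigma^s\|^2_{T(Z)^{-1}}$. Next,

$$
\|C^1-C^0\|\le2\|W^1-W^0\|=2\theta\|P-X\|\le4D/3.
$$

Hence the points $U^k:=X(Z)+C^k-C^s$ lie within distance $3D$ of $Y^0$, and by (A2),

$$
r(U^k)\le r(W^k)+\langle\nabla r(W^k),U^k-W^k\rangle+\frac L2\|U^k-W^k\|^2=v^k+\frac L2\|X(Z)-C^s\|^2.
$$

As $(1-s)U^0+sU^1=X(Z)$, convexity of $r$ gives b).

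c) From $AX\succeq S$ we obtain $T(X)\succeq S+aX\succeq(A^+/A)S$. The first term of $h(X,0)$ is thus at most $A\|\sigma^0\|^2_{S^{-1}}=c(S/A)$. The other two terms add up to $r(X)$. $\square$

The next estimate is the source of the acceleration. Its term $-a\|\sigma_\ell^*\|^2_{M^{-1}}$ comes from the fictitious stiffness.

**Theorem 3.4.** *Let $(Z,s)\in\mathcal F\times[0,1]$, and let $\hat h_\ell$ be the first order Taylor polynomial of $h_\ell$ at $(Z,s)$. Put*

$$
M=S+aZ,\qquad q_\ell=\frac{\sigma_\ell^1-S\,T(Z)^{-1}\sigma_\ell^s}{\theta},\qquad g_\ell=L(X(Z)-C_\ell^s)-\nabla r_\ell(W^1).\tag{6}
$$

*Then*

$$
\begin{aligned}
A^+\hat h_\ell(Y^*,1)\le{}&A\Phi+af^*+a^2\big(\|\sigma_\ell^*-p_\ell\|^2_{S^{-1}}-\|\sigma_\ell^*-q_\ell\|^2_{S^{-1}}\big)-a\|\sigma_\ell^*\|^2_{M^{-1}}\\
&+a\langle g_\ell,Y^*-P\rangle-\frac{A^+}{2L}\|g_\ell\|^2.
\end{aligned}\tag{7}
$$

*Proof.* We again suppress $\ell$. Write $A^+\hat h(Y^*,1)=I_c+I_r$, where $I_c$ is the contribution of the first term of (5).

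*Step 1: linearization of the stiffness.* The first order Taylor polynomial of $T$ at $Z$ takes at $Y^*$ the value

$$
\hat T_i=S_i+aY_i^*+2\chi\Big[\ln\frac{\det M_i}{\det S_i}+a\operatorname{Tr}\big(M_i^{-1}(Y_i^*-Z_i)\big)\Big]Y_i^0.
$$

Applying $\ln x\ge1-1/x$ to the eigenvalues of $S_i^{-1}M_i$ gives

$$
\ln\frac{\det M_i}{\det S_i}\ge\operatorname{Tr}(I-M_i^{-1}S_i)=a\operatorname{Tr}(M_i^{-1}Z_i).
$$

The bracket is therefore at least $a\kappa_i$, where $\kappa_i=\operatorname{Tr}(M_i^{-1}Y_i^*)$. Since $Y_i^*\preceq\kappa_iM_i$, it follows from (A1) and (2) that $\chi\kappa_iY_i^0\succeq\kappa_iY_i^*\succeq Y_i^*M_i^{-1}Y_i^*$. Hence

$$
\hat T\succeq S+a\,(Y^*+2Y^*M^{-1}Y^*).
$$

Put $\tilde e=A^+T(Z)^{-1}\sigma^s$. The Taylor polynomial of $(\sigma,T)\mapsto\|\sigma\|^2_{T^{-1}}$ at $(A^+\sigma^s,T(Z))$ is $2\langle\tilde e,\sigma\rangle-\langle\tilde e,T\tilde e\rangle$. By the chain rule,

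$$
I_c=2\langle\tilde e,A^+\sigma^1\rangle-\|\tilde e\|^2_{\hat T}
\le2\langle\tilde e,A^+\sigma^1\rangle-\|\tilde e\|_S^2-a\big(\|\tilde e\|_{Y^*}^2+2\|Y^*\tilde e\|^2_{M^{-1}}\big).\tag{8}
$$

*Step 2: the negative term.* Admissibility gives $2Y^*\preceq2\chi Y^0\preceq M$. So (2) yields $\|\tilde e-e^*\|^2_{Y^*}\ge2\|Y^*\tilde e-\sigma^*\|^2_{M^{-1}}$. Using (3) and $2\|x-y\|^2+2\|x\|^2\ge\|y\|^2$, we find

$$
\begin{aligned}
\|\tilde e\|_{Y^*}^2+2\|Y^*\tilde e\|^2_{M^{-1}}
&=2\langle\tilde e,\sigma^*\rangle-c(Y^*)+\|\tilde e-e^*\|^2_{Y^*}+2\|Y^*\tilde e\|^2_{M^{-1}}\\
&\ge2\langle\tilde e,\sigma^*\rangle-c(Y^*)+\|\sigma^*\|^2_{M^{-1}}.
\end{aligned}\tag{9}
$$

*Step 3: equilibrium.* By Lemma 2.1 b), $A^+\sigma^1=Se+ap$ for some $e$ in the range of $B$. Inserting this and (9) into (8) gives

$$
\begin{aligned}
I_c\le{}&\big[\|e\|_S^2+2a\langle e,p-\sigma^*\rangle\big]+\big[2a\langle e-\tilde e,\sigma^*-p\rangle-\|e-\tilde e\|_S^2\big]\\
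&+a\,c(Y^*)-a\|\sigma^*\|^2_{M^{-1}}.
\end{aligned}
$$

The functional $\langle e,\cdot\rangle$ is constant on $\Sigma$, so that

$$
\|e\|_S^2+a\langle e,p\rangle=A^+\langle e,\sigma^1\rangle=A\langle e,\sigma^0\rangle+a\langle e,\sigma^*\rangle.
$$

The first bracket thus equals $2A\langle e,\sigma^0\rangle-\|e\|_S^2$. By (1), it is at most $A^2\|\sigma^0\|^2_{S^{-1}}=A\,c(S/A)$. By (6) we have $q-p=S(e-\tilde e)/a$, so the second bracket equals $a^2(\|\sigma^*-p\|^2_{S^{-1}}-\|\sigma^*-q\|^2_{S^{-1}})$.

*Step 4: the smooth part.* Put $G=\nabla r(W^1)$. Then $L(X(Z)-C^s)=G+g$ and $X(Y^*)-C^1=\theta(Y^*-P)+G/L$. Therefore

$$
\begin{aligned}
I_r/A^+&=v^1+\langle G+g,\ \theta(Y^*-P)+G/L\rangle-\frac{\|G+g\|^2}{2L}\\
&=r(W^1)+\langle G,X(Y^*)-W^1\rangle+\theta\langle g,Y^*-P\rangle-\frac{\|g\|^2}{2L}.
\end{aligned}
$$

By convexity, the first two terms add up to at most $(1-\theta)r(X)+\theta r(Y^*)$. Adding the bounds on $I_c$ and $I_r$ proves (7). $\square$

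## 4 An accelerated algorithm based on hyperbolic approximations

The subproblem associated with an admissible state and a step $a$ is

$$
\min_{Z\in\mathcal F,\ 0\le s\le1}\ \max_{1\le\ell\le K}h_\ell(Z,s).\tag{10}
$$

**Proposition 4.1.** *Problem (10) has a solution $(Z,s)$. There is a vector $\lambda\ge0$ with $\sum_\ell\lambda_\ell=1$ such that, with $\hat h_\ell$ as in Theorem 3.4,*

$$
\max_\ell h_\ell(Z,s)\le\min\Big\{\Phi,\ \min_{\mathcal F\times[0,1]}\sum_\ell\lambda_\ell\hat h_\ell\Big\}.\tag{11}
$$

*Proof.* A continuous convex-concave function on a product of compact convex sets has a saddle point [15, Section 37]. Apply this to $\sum_\ell\lambda_\ell h_\ell(Z,s)$, with $\lambda$ in the unit simplex. The saddle value is $\max_\ell h_\ell(Z,s)$, and it is at most $\Phi$ by Theorem 3.3 c). The second bound is the first order optimality condition in $(Z,s)$. $\square$

**Algorithm 4.2.** Given $0<\delta\le1/4$, put

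$$
\varepsilon=\frac1{K\ln(2/\delta)},\qquad A_0=4\chi d\ln\frac{4\chi}{\delta}.
$$

Start with $A=A_0$, $S=(A_0/2)Y^0$, $X=P=Y^0$, $p_\ell=0$ and $\Lambda_\ell=A_0/K$.

1. Let $a>0$ solve $a(1+a)=\varepsilon A$.
2. Solve (10) to obtain $(Z,s,\lambda)$ satisfying (11). Compute $q_\ell$ and $g_\ell$ from (6).
3. Put $\gamma=\min\{1,\ \min_{\lambda_\ell>0}\Lambda_\ell/(a^2\lambda_\ell)\}$.
4. Replace the variables by

$$
\begin{gathered}
A^+=A+a,\qquad S^+=T(Z),\qquad X^+=X(Z),\qquad\Lambda_\ell^+=\Lambda_\ell+\gamma a\lambda_\ell,\\
p_\ell^+=\frac{\Lambda_\ell p_\ell+\gamma a^2\lambda_\ell(q_\ell-p_\ell)}{\Lambda_\ell^+},\qquad
P^+=\operatorname{proj}_{\mathcal B}\Big(P+\frac{\gamma a}{L\varepsilon}\sum_\ell\lambda_\ell g_\ell\Big).
\end{gathered}
$$

5. If $A\ge A_0/\delta$, return $X$. Otherwise go to step 1.

An iteration is called *damped* if $\gamma<1$. Our main result is the following.

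**Theorem 4.3.** *Assume (A1) and (A2), and put $\Delta=6f(Y^0)+LD^2$.*

a) *Algorithm 4.2 stops after $N$ iterations, where*

$$
N\le8\sqrt{\frac{\chi dK}{\delta}}\,\ln\frac{4\chi}{\delta}+3K\ln^2\frac2\delta.
$$

b) *Its output $X$ is feasible, and $f(X)-f^*\le\delta\Delta$.*

c) *Run the algorithm successively with $\delta=4^{-1},4^{-2},\dots$. Let $Y^{[k]}$ be the latest output after $k$ iterations in total, or $Y^0$ if there is none. Then*

$$
f(Y^{[k]})-f^*\le C\Delta\,\frac{\ln^2k}{k^2}\qquad(k\ge2),
$$

*where $C$ depends only on $\chi$, $d$ and $K$. The sequence $(Y^{[k]})$ has accumulation points, and all of them solve $(\mathcal P)$.*

The proof uses three lemmas. We index the iterations by $j=0,\dots,N-1$. Since $\varepsilon<1/2$, we have

$$
a_j\le A_j/2,\qquad a_j^2\le\varepsilon A_j,\qquad A_N\le\frac{3A_0}{2\delta}.\tag{12}
$$

The first lemma shows that the half of the initial material held in reserve covers all the fictitious stiffness.

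**Lemma 4.4.** *All states generated by Algorithm 4.2 are admissible.*

*Proof.* The initial state is admissible because $A_0\ge4\chi$. The matrices $S^{(j)}$ increase, $X^{(j)}$ stays in $\mathcal F$, and $P^{(j)}$ stays in $\mathcal B$. It remains to prove $S^{(j+1)}\preceq A_{j+1}X^{(j+1)}$, assuming admissibility up to index $j$. By step 4,

$$
A_{j+1}X_i^{(j+1)}-S_i^{(j+1)}=\Big(\frac{A_0}2-2\chi\sum_{t=0}^j\ln\frac{\det M_i^{(t)}}{\det S_i^{(t)}}\Big)Y_i^0.
$$

Since $M^{(t)}\preceq S^{(t+1)}$, the sum is at most $\ln(\det M_i^{(j)}/\det S_i^{(0)})$. The induction hypothesis, (A1) and (12) give

$$
M^{(j)}\preceq A_{j+1}X^{(j+1)}\preceq\chi A_{j+1}Y^0\preceq(3\chi/\delta)S^{(0)}.
$$

The sum is therefore at most $d\ln(3\chi/\delta)\le A_0/(4\chi)$. $\square$

**Lemma 4.5.** *The nonnegative quantity*

$$
\mathcal E:=A(\Phi-f^*)+\sum_\ell\Lambda_\ell\|\sigma_\ell^*-p_\ell\|^2_{S^{-1}}+\frac{L\varepsilon}2\|Y^*-P\|^2
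$$

*satisfies $\mathcal E^+\le(1+a/A)\mathcal E$ in damped iterations and $\mathcal E^+\le\mathcal E$ in all others.*

*Proof.* Theorem 3.3 b) and (11) imply

$$
\Phi^+\le(1-\gamma)\Phi+\gamma\sum_\ell\lambda_\ell\hat h_\ell(Y^*,1).\tag{13}
$$

By step 3, the three numbers $\Lambda_\ell-\gamma a^2\lambda_\ell$, $\gamma a^2\lambda_\ell$ and $\gamma a\lambda_\ell$ are nonnegative. Their sum is $\Lambda_\ell^+$, and $p_\ell^+$ is the mean of $p_\ell$, $q_\ell$ and $0$ with these weights. Convexity of the squared norm and $S^+\succeq M\succeq S$ give

$$
\begin{aligned}
&\gamma\lambda_\ell\Big[a^2\big(\|\sigma_\ell^*-p_\ell\|^2_{S^{-1}}-\|\sigma_\ell^*-q_\ell\|^2_{S^{-1}}\big)-a\|\sigma_\ell^*\|^2_{M^{-1}}\Big]\\
&\qquad\le\Lambda_\ell\|\sigma_\ell^*-p_\ell\|^2_{S^{-1}}-\Lambda_\ell^+\|\sigma_\ell^*-p_\ell^+\|^2_{(S^+)^{-1}}.
\end{aligned}\tag{14}
$$

Put $g=\sum_\ell\lambda_\ell g_\ell$. We have $\|g\|^2\le\sum_\ell\lambda_\ell\|g_\ell\|^2$ and, by (12), $\gamma a^2\le\varepsilon A^+$. Projection onto $\mathcal B$ does not increase the distance to $Y^*$. Hence

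$$
\begin{aligned}
\gamma\sum_\ell\lambda_\ell\Big[a\langle g_\ell,Y^*-P\rangle-\frac{A^+}{2L}\|g_\ell\|^2\Big]
&\le\gamma a\langle g,Y^*-P\rangle-\frac{\gamma^2a^2}{2L\varepsilon}\|g\|^2\\
&\le\frac{L\varepsilon}2\big(\|Y^*-P\|^2-\|Y^*-P^+\|^2\big).
\end{aligned}\tag{15}
$$

Multiply (13) by $A^+$ and apply (7), (14) and (15). The result is

$$
\mathcal E^+\le\mathcal E+(1-\gamma)\,a\,(\Phi-f^*).
$$

The assertion follows from $0\le A(\Phi-f^*)\le\mathcal E$. $\square$

**Lemma 4.6.** *The set $J$ of damped iterations satisfies $\sum_{j\in J}a_j/A_j\le1$.*

*Proof.* In a damped iteration, $\gamma a^2\lambda_\ell=\Lambda_\ell$ for some $\ell$. For this index,

$$
\ln\frac{\Lambda_\ell^+}{\Lambda_\ell}=\ln\Big(1+\frac1a\Big)\ge\frac1{1+a}=\frac a{\varepsilon A}.
$$

No $\Lambda_\ell$ ever decreases, and $\sum_\ell\Lambda_\ell\le A$ throughout. By concavity of the logarithm and (12),

$$
\frac1\varepsilon\sum_{j\in J}\frac{a_j}{A_j}\le\sum_\ell\ln\frac{K\Lambda_\ell^{(N)}}{A_0}\le K\ln\frac{A_N}{A_0}\le\frac1\varepsilon.\qquad\square
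$$

*Proof of Theorem 4.3.* a) If $a_j\le1$, then $a_j\ge\varepsilon A_j/2$, and $\ln A$ grows by at least $\ln(1+\varepsilon/2)\ge\varepsilon/3$. By (12), there are at most $3\varepsilon^{-1}\ln(2/\delta)=3K\ln^2(2/\delta)$ such iterations.

If $a_j>1$, then $a_j\ge\sqrt{\varepsilon A_j/2}$, and

$$
\sqrt{A_{j+1}}-\sqrt{A_j}\ge\frac{a_j}{(1+\sqrt{3/2})\sqrt{A_j}}\ge\frac{\sqrt\varepsilon}{3.2}.
$$

The number of these iterations is at most

$$
3.2\sqrt{A_N/\varepsilon}\le3.2\sqrt{6\chi dK/\delta}\,\ln(4\chi/\delta),
$$

and $3.2\sqrt6<8$.

b) By (A1), (2) and (3), $\|\sigma_\ell^*\|^2_{(Y^0)^{-1}}\le\chi f^*$. The initial value is $\Phi_0=\max_\ell\{2c_\ell(Y^0)+r_\ell(Y^0)\}\le2f(Y^0)$. Since $A_0\ge4\chi$,

$$
\mathcal E_0\le A_0(2f(Y^0)-f^*)+2\chi f^*+\frac{L\varepsilon D^2}2\le\frac{A_0\Delta}3.
$$

Lemmas 4.5 and 4.6 give $\mathcal E_N\le\exp(1)\,\mathcal E_0\le A_0\Delta$. By Lemma 4.4 the output is feasible, and

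$$
f(X)-f^*\le\Phi_N-f^*\le\mathcal E_N/A_N\le\delta\Delta.
$$

c) By a), the first $n$ runs take at most $C_1n2^n$ iterations, where $C_1=C_1(\chi,d,K)$. Suppose that exactly $n\ge0$ runs are complete after $k$ iterations. Then the error is at most $4^{-n}\Delta$, and $k\le C_1(n+1)2^{n+1}$. Either $2^{-n}\le1/k$, or $n<\log_2k$ and $2^{-n}\le2C_1(1+\log_2k)/k$. This proves the rate. The last assertion follows because $\mathcal F$ is compact and $f$ is lower semicontinuous. $\square$

**Remark 4.7.** The subproblems may be solved inexactly. If feasible $(Z,s,\lambda)$ satisfy (11) up to an additive error $\zeta\ge0$, the inequalities of Lemma 4.5 acquire the term $A^+\zeta$. The bound in Theorem 4.3 b) then becomes $\delta\Delta+3N\zeta$.

**Corollary 4.8.** *Let $\underline\rho\ge0$ and $0<\eta\le1/2$. For the worst-case multiple-load FMO problem, a feasible design with $f(E)\le(1+\eta)f^*$ can be found in*

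$$
O\Big(\Big(d\sqrt{\frac K{\varphi\eta}}+K\Big)\ln^2\frac d{\varphi\eta}\Big)
$$

*iterations, with an absolute implied constant. Each iteration requires one stiffness factorization, two solves per load, and one subproblem (10). For the weighted problem the bound holds with $K=1$, whatever the number of loads.*

*Proof.* Let $\bar Y$ be the uniform design of Remark 2.2, and let $\chi=d/\varphi$. From $Y^*\preceq\chi\bar Y$ and Lemma 2.1 a) we get $f(\bar Y)\le\chi f^*$.

For any feasible $E$, the point $Y^0=(E+\bar Y)/2$ satisfies (A1) with $2\chi$ in place of $\chi$, and $f(Y^0)\le2f(E)$. A run from this point returns a design $E'$ with

$$
f(E')\le f^*+12\delta f(E).
$$

Starting from $E=\bar Y$, perform $\lceil\log_2\chi\rceil$ such runs with $\delta=1/24$. They produce a design with $f(E)\le3f^*$. One further run with $\delta=\eta/36$ gives the required accuracy, and Theorem 4.3 a) gives the iteration count. All stresses in Definition 3.2 are computed with the same matrix $B^\top SB$. $\square$

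## 5 A lower bound on the number of stress computations

The rate $k^{-2}$ is optimal for first order methods on smooth convex functions in high dimension [12]. This does not settle the question for compliances, because the stress $\pi(S,p)$ carries more information than a gradient. Indeed, $\sigma=\pi(S,0)$ already determines $c(S)$ and the partial derivatives $-S_i^{-1}\sigma_i\sigma_i^\top S_i^{-1}$. We adapt the resisting oracle technique of [12] to this stronger oracle.

Let $K=1$, $r_1=0$, $d=1$ and $n_g=2$, so that a stress is a pair $(\sigma',\sigma'')$ of vectors in $\mathbb R^m$. Let

$$
\mathcal F=\Big\{Y\in[1/2,2]^m:\ \sum_iY_i\le m\Big\}.
$$

Then (A1) holds with $Y^0=\mathbf 1$ and $\chi=2$. Every nonempty affine subspace $\Sigma\subset\mathcal H$ defines a compliance $c$. We consider deterministic methods that know $\mathcal F$, but learn about $\Sigma$ only by evaluating $\pi(S,p)$ at adaptively chosen $S\succ0$ and $p\in\mathcal H$.

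**Theorem 5.1.** *Let $k\ge1$ and $m=4(k+1)(k+2)$. For every such method that returns $Y\in\mathcal F$ after $k$ evaluations, there is an affine subspace $\Sigma$ for which $f^*>0$ and*

$$
c(Y)-f^*\ge\frac{f^*}{64(k+2)^2}.
$$

*Proof.* Divide the elements into $n=k+2$ groups of size $\mu=4k+4$. We will choose vectors $w_1,\dots,w_n\in[-1,1]^\mu$, each orthogonal to at most $\mu/2$ prescribed vectors, one of which is $\mathbf 1$. We always take an extreme point of the resulting polytope. At least $\mu/2$ of its entries are $\pm1$, so $\|w_j\|^2\ge\mu/2$.

Let $\Sigma$ consist of the stresses whose restrictions to group $j$ are

$$
\sigma'=\mathbf 1+t_{j-1}w_j,\qquad\sigma''=\mathbf 1+t_jw_j,
$$

where $t_0=1/2$ and $t_1,\dots,t_n$ are free.

Choose $w_1\perp\mathbf 1$ at the outset. After receiving query $\nu$, choose $w_{\nu+1}$ orthogonal to $\mathbf 1$ and to the restrictions to group $\nu+1$ of $S^{-1}(p'-\mathbf 1)$ and $S^{-1}(p''-\mathbf 1)$, for all queries $(S,p)$ made so far. After receiving the output $Y$, choose $w_n$ in the same way, and also orthogonal to the restriction of $Y$ to group $n$. This imposes at most $2k+2=\mu/2$ conditions on each vector.

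To see that the queries can be answered consistently, consider query $\nu$. The function $\|\sigma-p\|^2_{S^{-1}}$ is a sum of strictly convex quadratics in the individual variables $t_j$. For $j>\nu$ their linear terms vanish by construction, so the minimizer has $t_j=0$. The answer therefore depends only on $w_1,\dots,w_{\nu+1}$, which have already been chosen.

Now sum the identity

$$
\frac{\alpha^2+\beta^2}y=\frac{(\alpha-\beta)^2+(\alpha+\beta-2y)^2}{2y}+2(\alpha+\beta)-2y
$$

over the elements, with $(\alpha,\beta,y)=(\sigma_i',\sigma_i'',Y_i)$. For any feasible design, the last two terms contribute at least $2m$. The value $2m$ is attained with all $t_j=1/2$ by the feasible design that equals $\mathbf 1+w_j/2$ on group $j$. Thus $f^*=2m$.

For the output $Y$, we keep the second square only in group $n$. Since $Y_i\le2$ and $w_n$ is orthogonal to $\mathbf 1-Y$ on that group,

$$
c(Y)-2m\ge\frac\mu8\min_t\Big[\sum_{j=1}^n(t_{j-1}-t_j)^2+(t_{n-1}+t_n)^2\Big].
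$$

The bracket is at least $\sum_{j<n}(t_{j-1}-t_j)^2+t_{n-1}^2$. By the Cauchy–Schwarz inequality, this is at least $t_0^2/n=1/(4n)$. Hence $c(Y)-f^*\ge\mu/(32n)=f^*/(64n^2)$. $\square$

In these instances $f(Y^0)\le2f^*$, so the accuracy of Theorem 4.3 b) requires $\Omega(\delta^{-1/2})$ evaluations. Algorithm 4.2 uses two evaluations per iteration. On this class, its bound is therefore optimal up to one factor $\ln(1/\delta)$ among deterministic bounds that do not depend on $m$.

## 6 Conclusion and Outlook

With momentum in the stresses and a fictitious stiffness, sequential convex semidefinite programming converges at the rate $O(\log^2k/k^2)$ under (A1) and (A2). In FMO the relative error bound is uniform in the mesh and remains valid when void and rank-deficient materials are admitted.

The bounds count factorizations and subproblems of the modified method. We have not estimated the arithmetic cost of the subproblems or tested the method numerically, and we claim no rate for the original iteration of [16]. The instances of Section 5 are abstract compliance problems, and we do not know whether they can be realized by elasticity meshes. It also remains open whether the factors $\sqrt K$ and $\sqrt{\chi d}$ in Theorem 4.3 are necessary.

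## References

[1] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[2] G. Allaire, E. Bonnetier, G. Francfort, and F. Jouve. Shape optimization by the homogenization method. *Numer. Math.*, 76:27–68, 1997.

[3] A. Ben-Tal, M. Kočvara, A. Nemirovski, and J. Zowe. Free material design via semidefinite programming: the multiload case with contact conditions. *SIAM J. Optim.*, 9:813–832, 1999.

[4] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. In *NeurIPS*, 2022.

[5] C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.

[6] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

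[7] C. Fleury. CONLIN: an efficient dual optimizer based on convex approximation concepts. *Struct. Optim.*, 1:81–89, 1989.

[8] S. Guminov, P. Dvurechensky, N. Tupitsa, and A. Gasnikov. On a combination of alternating minimization and Nesterov's momentum. In *ICML*, 2021.

[9] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[11] M. Kočvara, Y. Nesterov, and Y. Xia. A subgradient method for free material design. arXiv:1607.00549, 2016.

[12] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] A. Nishioka and Y. Kanno. Accelerated projected gradient method with adaptive step size for compliance minimization problem. *JSIAM Letters*, 13:33–36, 2021.

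[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] M. Stingl, M. Kočvara, and G. Leugering. A sequential convex semidefinite programming algorithm with an application to multiple-load free material optimization. *SIAM J. Optim.*, 20:130–155, 2009. Preprint version: Preprint 317, Institute of Applied Mathematics, University of Erlangen-Nuremberg, 2007.

[17] M. Stingl, M. Kočvara, and G. Leugering. A new non-linear semidefinite programming algorithm with an application to multidisciplinary free material optimization. *Internat. Ser. Numer. Math.*, 158:275–295, 2009.

[18] K. Svanberg. The method of moving asymptotes: a new method for structural optimization. *Int. J. Numer. Methods Eng.*, 24:359–373, 1987.

[19] K. Svanberg. A class of globally convergent optimization methods based on conservative convex separable approximations. *SIAM J. Optim.*, 12:555–573, 2002.

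[20] R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198, 2022.

[21] J. Zimmert, N. Agarwal, and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. In *COLT*, 2022.
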